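# Limits of Kernel Multigrid: Sharp Lower Bounds for Multilevel Cycles and Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Multigrid (KMG) trains an additive Gaussian process by alternating Back-fitting with a sparse regression on $m$ inducing points per dimension. Its authors suggest F-cycles, W-cycles and conjugate gradients as improvements. We study how much these can gain. Consider $n$ observations in dimension $D\ge3$, noise precision $\lambda$, and kernels of smoothness $s$. To every symmetric multigrid cycle we attach an explicit number $Q$, and we prove that the worst-case number of cycles needed to halve the error is of order $1+\lambda n/Q$. The lower bound holds on a Latin hypercube design, for any placement of the inducing points. The upper bound allows any dependence between the covariates.

At fixed noise, KMG itself needs order $1+n/m^{2s}$ iterations. With a coarsest level of bounded size, the V-cycle needs order $n/\log n$, the F-cycle $n/\log^2n$, the variable V-cycle $n^{1/(2s+1)}$, and the W-cycle a bounded number. The last two run the same sweeps in different orders. For half-integer Matérn kernels and $m\ge n^{1/(2s+2)}$, conjugate gradients reduce the iteration count of KMG to its square root and no further.

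## 1 Introduction

An additive Gaussian process (GP) models a function of $D$ variables as a sum of $D$ one-dimensional GPs. The posterior of each summand shows what one feature contributes to the response. These posteriors are usually computed by Back-fitting, which refits one summand at a time to the residual of the others. For half-integer Matérn kernels, one sweep takes nearly linear time.

The difficulty is the number of sweeps. Zou and Ding (2024) showed that Back-fitting moves a global feature between dimensions so slowly that the error may shrink by only a factor $1-O(1/n)$ per sweep. Their remedy, Kernel Multigrid (KMG), follows each sweep with a sparse Gaussian process regression (GPR) on $m$ inducing points. Their analysis suggests $m\approx n^{1/(2s)}$, whereas $m=10$ suffices in their experiments. They close by proposing F-cycles, W-cycles and multigrid conjugate gradients (CG). This leaves two questions. Are so many inducing points ever needed? Can a better cycle, or CG, take their place?

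We answer both in the worst case over designs. Cut a multigrid cycle between two consecutive levels. Count $1$ for each downward sweep above the cut. Count $m^{2s}$ for each descent through the cut, where $m$ is the number of inducing points just below it. Let $Q$ be the smallest total over all cuts. We prove that the number of cycles needed to halve the error is of order
$$1+\frac{\lambda n}{Q}.$$
The lower bound rests on a design in which a linear trend can move between two dimensions only together with a small, rapid oscillation in a third. A coarse level cannot represent the oscillation, so even an exact coarse solve barely moves the trend.

In summary, order $n^{1/(2s)}$ inducing points are necessary and sufficient for two-level KMG to converge uniformly. For half-integer Matérn kernels, CG does not lower this threshold. With a bounded coarsest level, V- and F-cycles gain only logarithmic factors over Back-fitting, while the W-cycle converges uniformly.

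### 1.1 Literature Review

Buja et al. (1989) treated Back-fitting as a Gauss–Seidel iteration and described concurvity, the presence of components that sum to zero on the data. Gilboa et al. (2012) and Chen et al. (2022) give fast one-dimensional GP solvers, and Wagner et al. (2025) precondition additive kernels. For crossed random effects, fast convergence on random designs is known for Back-fitting (Ghosh et al., 2022) and for CG (Pandolfi et al., 2024). The closest work is Zou and Ding (2024), whose lower bound concerns Back-fitting alone. We know of no published lower bound for KMG, and of no published analysis of it with more than two levels.

In multigrid theory, the two-level convergence factor has an exact variational formula (Falgout et al., 2005). Classical W-cycle theory assumes a small two-level factor on every level (Hackbusch, 1985; Notay, 2007). We make no such assumption. The variable V-cycle, which doubles the smoothing on each coarser level, is a standard substitute for the W-cycle under elliptic regularity (Bramble and Pasciak, 1987). Both remain robust in the recent example of Wong (2026), where the ordinary V-cycle diverges. Here they differ by a power of $n$. Avnat and Yavneh (2020) study intermediate cycles.

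We borrow several tools. Lemma 3.1 is the argument behind the quantum union bound (Gao, 2015; O'Donnell and Venkateswaran, 2021). The upper bound builds on subspace correction theory (Bramble et al., 1991; Xu and Zikatanov, 2002). The CG example embeds a cyclic chain, in the spirit of Nemirovski and Yudin (1983). Its analysis uses incomplete polynomials (Lorentz, 1977) and the minimax description of worst-case CG (Greenbaum, 1979).

Section 2 defines the cycles. Section 3 gives the lower bounds and Section 4 the matching upper bound. Section 5 compares the standard cycles, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Additive GPs

We observe $y_i=\sum_{d=1}^D\mathcal G_d(x_{i,d})+\varepsilon_i$ at $n$ points of $[0,1]^D$. The $\mathcal G_d$ are independent centered GPs with kernels $k_d$, and the noise is independent $\mathcal N(0,\lambda^{-1})$. We write $Y=(y_i)_i$ and $X_d=(x_{i,d})_i$. In a *Latin hypercube design* (LHD), each $X_d$ is a permutation of the grid $X^*=\{1/n,\dots,1\}$.

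**Assumption 2.1.** Each $k_d$ is stationary, and for some $s>1/2$ its Fourier transform lies between two positive multiples of $(1+\omega^2)^{-s}$.

This is the assumption of Zou and Ding, and it is in force throughout. The reproducing kernel Hilbert space $\mathcal H_d$ is then $H^s(\mathbb R)$ with an equivalent norm (Wendland, 2004, Corollary 10.13). Half-integer Matérn kernels have integer $s$.

We always assume $\lambda n\ge1$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $D$, the kernels, and the constant in Assumption 4.1 when it is used.

For a tuple of functions $v=(v_1,\dots,v_D)$, put
$$\|v\|_{\mathcal H}^2=\sum_d\|v_d\|_{\mathcal H_d}^2,\qquad \|v\|_2^2=\sum_d\|v_d(X_d)\|_2^2,\qquad Sv=\sum_dv_d(X_d)\in\mathbb R^n.$$
We identify a single component with the tuple whose other components vanish. The reproducing property gives
$$\|v\|_2^2\le Cn\|v\|_{\mathcal H}^2.\tag{1}$$
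The *energy inner product* is
$$\langle v,w\rangle=\langle v,w\rangle_{\mathcal H}+\lambda(Sv)^{\mathsf T}Sw.$$
Unmarked norms, adjoints and projections refer to it. The tuple $u^*$ of posterior means satisfies $\langle u^*,w\rangle=\lambda Y^{\mathsf T}Sw$ for all $w$.

### 2.2 Back-fitting and Kernel Multigrid

A *hierarchy* consists of inducing sets $U_{0,d}\subset\dots\subset U_{L,d}=X_d$, with $1\le|U_{\ell,d}|\le m_\ell$ for $\ell<L$. Let $\mathcal V_{\ell,d}$ be the span of $\{k_d(\cdot,u):u\in U_{\ell,d}\}$, placed in component $d$, and let $\mathcal V_\ell=\sum_d\mathcal V_{\ell,d}$. Then $u^*\in\mathcal V_L$, and all error operators below act on $\mathcal V_L$.

Let $P_{\ell,d}$ and $P_\ell$ be the orthogonal projections onto these spaces. Let $I_\ell$ be componentwise kernel interpolation on level $\ell$. It is the $\mathcal H$-orthogonal projection onto $\mathcal V_\ell$.

A one-dimensional solve on level $\ell$ minimizes the energy error over $\mathcal V_{\ell,d}$, so it multiplies the error by $I-P_{\ell,d}$. A Back-fitting sweep multiplies the error by
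$$G_\ell=(I-P_{\ell,D})\cdots(I-P_{\ell,1}),$$
and a backward sweep multiplies it by $G_\ell^*$. The sparse GPR step multiplies it by $I-P_0$. Thus KMG is the iteration $(I-P_0)G_1$ with $L=1$.

### 2.3 Multigrid Cycles

Choose positive integers $\nu_\ell$ and $\gamma_\ell$ for $1\le\ell\le L$. Let $R_\ell=\cdots G_\ell G_\ell^*G_\ell$ have $\nu_\ell$ factors. The *symmetric cycle* has error operator $E_L$, where
$$E_0=I-P_0,\qquad E_\ell=R_\ell^*\,E_{\ell-1}^{\gamma_\ell}\,R_\ell.\tag{2}$$
It smooths, calls the next level $\gamma_\ell$ times, and smooths in reverse. By induction, $E_\ell$ is self-adjoint, satisfies $0\le E_\ell\le I$, and is the identity on $\mathcal V_\ell^\perp$. For $L=\nu_1=1$ we have $\|E_1\|=\|(I-P_0)G_1\|^2$.

Level $\ell$ is entered $\Gamma_\ell=\gamma_{\ell+1}\cdots\gamma_L$ times, with $\Gamma_L=1$. Define
$$N_\ell=\sum_{i=\ell}^L\nu_i\Gamma_i,\qquad Q=\min_{1\le\ell\le L}\left(N_\ell+\Gamma_\ell\,m_{\ell-1}^{2s}\right).\tag{3}$$
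The *halving time* $T(E)$ of an error operator is the least $t$ with $\|E^t\|\le1/2$. Self-adjointness gives $T(E_L)\asymp(1-\|E_L\|)^{-1}$.

## 3 Kernel Multigrid Convergence Lower Bound

### 3.1 Proof Overview

We look for one unit vector that every step of the cycle nearly fixes. The following lemma shows that the effects of the steps then merely add up.

**Lemma 3.1.** Let $B_1,\dots,B_r$ be self-adjoint with $0\le B_j\le I$, and let $\|\xi\|=1$. Then
$$\langle\xi,(I-B_r)\cdots(I-B_1)\xi\rangle\ge1-2\sum_j\langle\xi,B_j\xi\rangle.$$

We treat everything done during one descent below the cut as a single step. For our vector, a sweep contributes $O(1/(\lambda n))$ to the sum. A descent contributes $O(m^{2s}/(\lambda n))$, however much work it contains. This gives the main lower bound.

**Theorem 3.2.** Let $D\ge3$ and $\lambda\le n^{\min(2s-1,1)}$. Fix any hierarchy in $X^*$.

(a) For every symmetric cycle there is an LHD on which
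$$\|E_L\|\ge1-\frac{CQ}{\lambda n}.$$
On this LHD, let $Y$ be drawn from the additive GP, and let $u^{(t)}$ be the result of $t\ge1$ cycles started at zero. Then
$$\mathbb E\|u^{(t)}-u^*\|_2\ge c\sqrt n\left(1-\frac{CQ}{\lambda n}\right)_+^t.$$

(b) There is an LHD on which every product of $N$ factors of the form $I-P_{\ell,d}$ and $\Gamma$ factors $I-P_0$, in any order, has norm at least $1-C(N+\Gamma m_0^{2s})/(\lambda n)$.

By part (a), the root mean square error in the components stays bounded away from zero for order $\lambda n/Q$ cycles, even though the model is correctly specified.

### 3.2 Global Feature for a Given Coarse Space

The function spaces $\mathcal V_\ell$ do not depend on how the columns of the LHD are paired. We may therefore fix a coarse space first and choose the pairing afterwards.

**Proposition 3.3.** There is $c_0>0$ with the following property. Let $D\ge3$, $\lambda\le n^{\min(2s-1,1)}$ and $1\le m^{2s}\le c_0\lambda n$. For every subspace $\mathcal W\subset\mathcal V_L$ of dimension at most $Dm$, there are an LHD and a unit vector $\xi\in\mathcal V_L$ such that
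$$|\langle\xi,w\rangle|\le Cn^{-1/2}\|w_1\|_2\qquad(w\in\mathcal V_L),\tag{4}$$
$$|\langle\xi,w\rangle|\le Cm^s(\lambda n)^{-1/2}\|w\|\qquad(w\in\mathcal W).\tag{5}$$

**Remark 3.4.** Inequality (4) alone can be achieved on every design with $D\ge2$, using the constant feature of Zou and Ding. Take $\chi\in C_c^\infty$ equal to one on $[0,1]$. The tuple $I_L(\chi,-\chi,0,\dots,0)$ has bounded energy, and the functional $w\mapsto n^{-1}\sum_iw_1(x_{i,1})$ equals one on it. The normalized representer of this functional therefore satisfies (4). The new content is (5).

**Remark 3.5.** For half-integer Matérn kernels, one LHD works simultaneously for all coarse spaces built from at most $m$ inducing points per dimension. Choosing the points after seeing the design therefore does not help.

### 3.3 A Three-dimensional Counterexample

We now describe the design. Fix $\beta\in C_c^\infty(0,1)$ equal to one on $[1/3,2/3]$, and $f\in C_c^\infty(1/3,1)$ with $f(x)=x$ on $[1/2,3/4]$. Put
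$$M=16\lceil s\rceil D^2m,\qquad n_1=\left\lfloor\frac n{60M}\right\rfloor,\qquad n_0=\frac{Mn_1}2,$$
$$h=\frac{15n_1}n,\qquad p=\left\lfloor\frac{n_0}{4m^s}\right\rfloor,\qquad\delta=\frac{5p+1}n.$$
The hypotheses give $m^{2s}\le c_0n^{\min(2s,2)}$. So for small $c_0$, the number $n_0\asymp n$ is large, $h\asymp1/m$, $p\asymp n/m^s$ and $\delta\asymp m^{-s}$.

*Site* $j$ consists of the five grid points $[j,r]=(5j+r)/n$, $1\le r\le5$. For $0\le i<M$, *cell* $i$ is the interval $(ih,(i+1)h]\subset(0,1/4]$. It has $3n_1$ sites, and the middle $n_1$ form its *plateau*. For signs $z_i$ with $z_{2i+1}=-z_{2i}$, chosen in Appendix A, let
$$g(x)=\delta\sum_{i<M}z_i\,\beta(x/h-i).$$

Let $A^+$ and $A^-$ be the sets of plateau sites in the positive and negative cells. Let $A^0$ be a set of $n_0$ consecutive sites in $[1/2,3/4]$. Each of the three sets has $n_0$ sites, and $g$ equals $\delta$, $-\delta$ and $0$ on them respectively.

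Let $\tau_2,\tau_3$ permute each of the three sets as an expander, in the sense of Lemma A.2. Put $A'=\{j\in A^0:j+p\in A^0\}$, and fix injections $j\mapsto j^\pm$ from $A'$ into $A^\pm$.

We list the first three coordinates of each row. Any further coordinates copy the third.

1. **Mixing rows.** For $j\in A^+\cup A^-\cup A^0$ and $r\in\{2,3\}$, include $([j,r],[j,r],[\tau_rj,r])$.
2. **Link rows.** For $j\in A'$, put $a=[j^+,4]$, $a'=[j^-,4]$, $b=[j,4]$ and $b'=[j+p,5]=b+\delta$. Include
$$(b,b',a),\qquad(b',b,a'),\qquad(a,a',b),\qquad(a',a,b').$$
3. **Diagonal rows.** For every other grid point $x$, and in particular for every $[j,1]$, include $(x,x,x)$.

Each grid point occurs once in each column, so this is an LHD. Substituting into the three kinds of rows shows that
$$v=(f-g/2,\ -f-g/2,\ g,\ 0,\dots,0)\quad\text{satisfies}\quad Sv=0.\tag{6}$$

The link rows tie the slope of $f$ to the oscillation $g$. Appendix A shows that a coarse tuple carrying this slope must have a root mean square residual of order at least $\delta$. Its energy is then at least of order $\lambda n\delta^2\asymp\lambda n/m^{2s}$.

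### 3.4 Conjugate Gradients

After $t$ steps of CG preconditioned by $E_1$, the error is $q(I-E_1)\epsilon$. Here $\epsilon$ is the initial error, and $q$ is a polynomial of degree at most $t$ with $q(0)=1$. CG can remove a single slow vector cheaply, so a different design is needed. In Appendix B we build one with a whole range of slow vectors.

**Theorem 3.6.** Let $D\ge2$ and $\lambda\le n^{1/3}$, and let the $k_d$ be half-integer Matérn kernels. Take $L=\nu_1=1$ and any $m$ inducing points per dimension in $X^*$. There are an LHD and an initial error $\epsilon\ne0$ such that $\|q(I-E_1)\epsilon\|\ge\frac12\|\epsilon\|$ whenever $q(0)=1$ and
$$\deg q\le c\min\left\{\frac{\sqrt{\lambda n}}{m^s},\ (\lambda n)^{1/(2s+2)}\right\}.$$

## 4 Matching Upper Bound

### 4.1 Approximation and Smoothing

The upper bound requires only one-dimensional conditions.

**Assumption 4.1.** For $1\le\ell<L$ we have $m_\ell\ge2m_{\ell-1}$. For $\ell<L$ and each $d$, every point of $[0,1]$ is within $C_*/m_\ell$ of $U_{\ell,d}$, and every interval of length $1/m_\ell$ contains at most $C_*n/m_\ell$ entries of $X_d$.

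Equally spaced dyadic inducing points satisfy this on every LHD. Put $K_\ell=\lambda n\,m_\ell^{-2s}$.

**Lemma 4.2 (Approximation Property).** Under Assumption 4.1, for $\ell<L$ and $v\in\mathcal V_L$,
$$\lambda\|v-I_\ell v\|_2^2\le CK_\ell\|v-I_\ell v\|_{\mathcal H}^2.$$

**Lemma 4.3 (Smoothing Property).** Let $y=G_\ell x$ or $y=G_\ell^*x$, and let $\Delta=\|x\|^2-\|y\|^2$. Then $\|x-y\|^2\le D\Delta$, and
$$|\langle y,w\rangle|\le D\sqrt{\lambda\Delta}\,\|w\|_2\qquad(w\in\mathcal V_\ell).$$

### 4.2 Convergence Analysis

The proof shares the error among the steps of the cycle. A sweep takes a share of order at most $1/Q$, and whatever is left passes to the level below. Definition (3) ensures that there are enough descents at every cut to carry this remainder.

**Theorem 4.4.** Under Assumption 4.1, every symmetric cycle satisfies
$$\|E_L\|\le1-c\min\left\{1,\frac Q{\lambda n}\right\}.$$

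Together with Theorem 3.2(a), this gives the exact order.

**Corollary 4.5.** Let $D\ge3$ and $\lambda\le n^{\min(2s-1,1)}$. For every hierarchy in $X^*$ satisfying Assumption 4.1 and every symmetric cycle,
$$\max_{\mathrm{LHD}}T(E_L)\asymp1+\frac{\lambda n}{Q}.$$

**Remark 4.6.** The convergence theorem of Zou and Ding involves restricted isometry constants of the spaces $\mathcal H_d$. As defined there, these constants vanish, since each $\mathcal H_d$ contains a function equal to one on $[0,1]$. Theorem 4.4 justifies the choice $m\asymp n^{1/(2s)}$, in the energy norm, without them.

## 5 Comparison of Cycles

Fix $\lambda$ and $D\ge3$. The two-level methods below use $m$ inducing points satisfying Assumption 4.1. The multilevel methods use a fixed $m_0$, with $m_\ell=2^\ell m_0$, $n=2^Lm_0$ and $U_{\ell,d}=\{1/m_\ell,\dots,1\}$.

The F-cycle is not symmetric. It is defined by $F_0=E_0$ and $F_\ell=G_\ell^*E^{\mathrm V}_{\ell-1}F_{\ell-1}G_\ell$, where $E^{\mathrm V}$ is the V-cycle.

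**Corollary 5.1.** The worst-case number of iterations needed to halve the error on an LHD has the following order. The second row is for half-integer Matérn kernels and $m\ge n^{1/(2s+2)}$.

| Method | Schedule | Iterations |
|---|---|---|
| KMG | two levels | $1+n/m^{2s}$ |
| KMG with CG | two levels | $1+\sqrt n/m^s$ |
| V-cycle | $\gamma_\ell=\nu_\ell=1$ | $n/\log n$ |
| F-cycle | as above | $n/\log^2n$ |
| Variable V-cycle | $\gamma_\ell=1,\ \nu_\ell=2^{L-\ell}$ | $n^{1/(2s+1)}$ |
| W-cycle | $\gamma_\ell=2,\ \nu_\ell=1$ | $1$ |

The last two cycles both make $2^{L-\ell}$ forward and $2^{L-\ell}$ backward sweeps on level $\ell$. Repeating the exact solve of the variable V-cycle changes nothing, so the numbers of exact solves can be made equal too. The polynomial gap between them comes entirely from the order of the operations.

These counts also limit the running time. Take the Matérn-1/2 kernel, so $s=1$. Charge $m^3$ once for the dense coarse factorization and $n$ for each iteration. Even with the best $m$, KMG then costs order $n^{6/5}$, and order $n^{9/8}$ with CG.

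Multilevel cycles have their own costs. If a sweep on level $\ell$ is charged $\min(n,m_\ell^2)$, the W-cycle costs order $n^{3/2}$. Formula (3) shows how to do better: take $\nu_\ell=1$, with $\gamma_\ell=1$ while $m_\ell>\sqrt n$ and $\gamma_\ell=4$ below. This gives $Q\asymp n$ at a charge of $O(n\log n)$ per cycle.

## 6 Conclusions and Discussion

We have determined, up to constants, the worst-case convergence rate of every symmetric multilevel version of KMG. Many inducing points can be replaced by many passages between levels. Extra work during a single coarse visit cannot replace them.

Three questions remain. First, Theorem 3.2 uses three coordinates, and we do not know whether formula (3) is sharp for $D=2$. Second, the CG bound is shown to be sharp only for two levels and $m\ge n^{1/(2s+2)}$. Third, we have not tracked the dependence on $D$. Our lower bounds concern the worst design, so they do not conflict with the fast convergence that Zou and Ding observe on random designs.

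## References

- O. Avnat and I. Yavneh (2020). On the recursive structure of multigrid cycles. arXiv:2010.00626.
- J. Bramble and J. Pasciak (1987). New convergence estimates for multigrid algorithms. *Math. Comp.* 49.
- J. Bramble, J. Pasciak, J. Wang and J. Xu (1991). Convergence estimates for multigrid algorithms without regularity assumptions. *Math. Comp.* 57.
- A. Buja, T. Hastie and R. Tibshirani (1989). Linear smoothers and additive models. *Ann. Statist.* 17.
- H. Chen, L. Ding and R. Tuo (2022). Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations. *JMLR* 23.
- T. Dupont and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- R. Falgout, P. Vassilevski and L. Zikatanov (2005). On two-grid convergence estimates. *Numer. Linear Algebra Appl.* 12.
- J. Friedman (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.
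- J. Gao (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92.
- S. Ghosh, T. Hastie and A. Owen (2022). Backfitting for large scale crossed random effects regressions. *Ann. Statist.* 50.
- E. Gilboa, Y. Saatçi and J. Cunningham (2012). Scaling multidimensional inference for structured Gaussian processes. arXiv:1209.4120.
- A. Greenbaum (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33.
- W. Hackbusch (1985). *Multi-Grid Methods and Applications*. Springer.
- G. Lorentz (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Y. Notay (2007). Convergence analysis of perturbed two-grid and multigrid methods. *SIAM J. Numer. Anal.* 45.
- R. O'Donnell and R. Venkateswaran (2021). The quantum union bound made easy. arXiv:2103.07827.
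- A. Pandolfi, O. Papaspiliopoulos and G. Zanella (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.
- T. Wagner, T. Xu, F. Nestler, Y. Xi and M. Stoll (2025). Preconditioned additive Gaussian processes with Fourier acceleration. arXiv:2504.00480.
- H. Wendland (2004). *Scattered Data Approximation*. Cambridge University Press.
- M. H. Wong (2026). The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations. arXiv:2607.23391.
- J. Xu and L. Zikatanov (2002). The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.* 15.
- L. Zou and L. Ding (2024). Kernel Multigrid: accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

## Appendix A. Proof of the Lower Bound

### A.1 Useful Lemmas

**Lemma A.1** (Dupont and Scott, 1980, with Sobolev embedding and scaling). Let $\sigma>1/2$, let $J$ be a bounded interval, and let $y\in H^\sigma(J)$. There is a polynomial $q$ of degree less than $\lceil\sigma\rceil$ with
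$$\sup_J|y-q|^2\le C_\sigma|J|^{2\sigma-1}|y|_{H^\sigma(J)}^2.$$

For noninteger $\sigma$, the right side uses the Slobodeckij seminorm. The squared seminorms over disjoint intervals sum to at most $C_\sigma\|y\|^2_{H^\sigma(\mathbb R)}$.

**Lemma A.2.** Every sufficiently large finite set has permutations $\tau_2,\tau_3$ such that all real vectors $y$ indexed by it satisfy
$$\min_\alpha\sum_j(y_j-\alpha)^2\le2\sum_{r=2,3}\sum_j(y_j-y_{\tau_rj})^2.$$

*Proof.* By Friedman (2008, Theorem 1.1), for each $\eta>0$ the 4-regular graph of two independent uniform permutations has second eigenvalue at most $2\sqrt3+\eta$, with probability tending to one. Take $2\sqrt3+\eta=7/2$. The double sum is the Laplacian form of this graph, whose spectral gap is then at least $1/2$. ∎

*Proof of Lemma 3.1.* Put $x_0=\xi$, $x_j=(I-B_j)x_{j-1}$ and $\Delta=1-\langle\xi,x_r\rangle\ge0$. Since $2B_j-B_j^2\ge B_j$,
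$$\sum_j\langle x_{j-1},B_jx_{j-1}\rangle\le1-\|x_r\|^2=2\Delta-\|\xi-x_r\|^2\le2\Delta.$$
Also $\Delta=\sum_j\langle\xi,B_jx_{j-1}\rangle$. Cauchy–Schwarz gives $\Delta^2\le2\Delta\sum_j\langle\xi,B_j\xi\rangle$. ∎

### A.2 Proof of Proposition 3.3 and Remark 3.5

We use the design of Section 3.3. For a tuple $w$, write $\bar w_d(j)=w_d([j,1])$ and $W=\bar w_3+\dots+\bar w_D$.

**Choice of signs.** Regard $z$ as a vector on $A=A^+\cup A^-$, constant on each plateau. The set $A$ does not depend on the signs, and $\|z\|_2^2=Mn_1$. Let $\mathcal Z\subset\mathbb R^A$ be spanned by the constants and the vectors $W|_A$ for $w\in\mathcal W$. We choose the signs so that
$$\operatorname{dist}(z,\mathcal Z)\ge\tfrac12\|z\|_2.\tag{7}$$
To see that this is possible, pick the $z_{2i}$ independently and uniformly. Then $z$ is a random signed sum of orthogonal vectors of squared norm $2n_1$. Its projection onto $\mathcal Z$ has expected squared norm at most $2n_1(Dm+1)\le\|z\|_2^2/2$. Some choice therefore satisfies (7).

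For Remark 3.5, take $z_i=(-1)^i$ instead. Between inducing points, a function $w_3+\dots+w_D+\alpha$ is a real exponential polynomial with at most $2sD+1$ coefficients. On each such interval it vanishes identically or has at most $2sD$ zeros. There are thus at most $(Dm+1)(2sD+1)\le M/4$ inducing points and isolated zeros.

At least $M/4$ of the $M/2$ pairs of cells contain none of these points. On one plateau of each such pair, the function is zero or has sign opposite to $z$. That plateau contributes at least $n_1$ to the squared distance. Hence (7) holds for every placement of the inducing points. The rest of the construction does not involve $\mathcal W$.

**Coarse tuples have almost no slope.** Fix $w\in\mathcal W$. For sequences indexed by a set of sites, write $y\approx y'$ if $\sum_j|y_j-y'_j|^2\le C\|w\|^2/\lambda$.

Lemma A.1 with $\sigma=\min(s,1)$, and the bound on $\lambda$, give
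$$\sum_j\max_r|w_d([j,r])-\bar w_d(j)|^2\le Cn^{1-2\sigma}\|w_d\|_{\mathcal H}^2\le C\|w\|^2/\lambda.$$
Also $\|Sw\|_2^2\le\|w\|^2/\lambda$, and each grid point occurs once per column. So the row sums of $w$ remain $\approx0$ when each point is replaced by the first point of its site.

The diagonal rows give
$$\bar w_1+\bar w_2+W\approx0.\tag{8}$$
Subtracting (8) from the mixing rows gives $W(\tau_rj)\approx W(j)$. By Lemma A.2, $W$ is $\approx$ a constant on each of $A^+$, $A^-$ and $A^0$.

In particular $W\approx\alpha_0+\alpha_1z$ on $A$, for some numbers $\alpha_0,\alpha_1$. Since $W|_A-\alpha_0\in\mathcal Z$, inequality (7) gives $\alpha_1z\approx0$. Thus $W\approx\alpha_0$ on $A$, and $W(j^+)\approx W(j^-)$ on $A'$.

Subtracting the second link row from the first now gives
$$(\bar w_1-\bar w_2)(j)\approx(\bar w_1-\bar w_2)(j+p)\qquad(j\in A').$$
By (8), $\bar w_1-\bar w_2\approx2\bar w_1+W$. Since $W$ is $\approx$ a constant on $A^0$, we conclude that
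$$\bar w_1(j+p)\approx\bar w_1(j)\qquad(j\in A').\tag{9}$$

**The slope functional.** Let $\rho_j=\operatorname{dist}(j,\mathbb Z\setminus A')/n_0$. The set $A'$ is an interval of $n_0-p\ge3n_0/4$ integers. Therefore
$$0\le\rho_j\le1,\qquad|\rho_j-\rho_{j-p}|\le p/n_0,\qquad\sum_j\rho_j\ge cn.$$
Define
$$\phi(w)=\frac1p\sum_{j\in A'}\rho_j\bigl(\bar w_1(j+p)-\bar w_1(j)\bigr)=\frac1p\sum_{j\in A^0}(\rho_{j-p}-\rho_j)\,\bar w_1(j).$$
The second expression gives $|\phi(w)|\le n_0^{-1/2}\|w_1\|_2$ for all $w$. For $w\in\mathcal W$, the first expression and (9) give
$$|\phi(w)|\le\frac{C\sqrt{n_0}}{p\sqrt\lambda}\|w\|\le\frac{Cm^s}{\sqrt{\lambda n}}\|w\|.$$

It remains to show that $\phi$ has norm at least $c$ on $\mathcal V_L$. The bumps in $g$ have disjoint supports, so $\|g\|_{H^r}\le C\delta h^{-r}$ for $r=0$ and $r=\lceil s\rceil$. Interpolation gives $\|g\|_{H^s}\le C\delta h^{-s}\le C$.

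For the tuple $v$ in (6), it follows that $\|I_Lv\|\le\|v\|_{\mathcal H}\le C$. On the other hand, $\phi(I_Lv)=(5/n)\sum_j\rho_j\ge c$. Hence $\|\phi\|\ge c$. The unit vector defined by $\langle\xi,w\rangle=\phi(w)/\|\phi\|$ satisfies (4) and (5). ∎

### A.3 Proof of Theorem 3.2

A tuple $w$ with one nonzero component has $\sqrt\lambda\|w\|_2\le\|w\|$. So (4) implies
$$\|P_{i,d}\,\xi\|^2\le C/(\lambda n)\qquad\text{for all }i,d.\tag{10}$$

**Part (a).** Let $\ell$ attain the minimum in (3), and put $m=m_{\ell-1}$. If $m^{2s}>c_0\lambda n$, both claims are trivial for $C\ge1/c_0$. Otherwise apply Proposition 3.3 with $\mathcal W=\mathcal V_{\ell-1}$.

Expand (2) down to level $\ell$. This writes $E_L$ as a product of $2DN_\ell$ factors $I-P_{i,d}$ and $\Gamma_\ell$ factors $E_{\ell-1}^{\gamma_\ell}=I-B$, where $0\le B\le P_{\ell-1}$. By (5), $\langle\xi,B\xi\rangle\le Cm^{2s}/(\lambda n)$. Lemma 3.1 and (10) give
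$$\langle\xi,E_L\xi\rangle\ge1-CQ/(\lambda n),$$
which proves the first claim.

For the second, let $\zeta=E_L^t\xi$. Jensen's inequality gives $\langle\xi,\zeta\rangle\ge\langle\xi,E_L\xi\rangle^t$. The leftmost factor of $E_L$ is $I-P_{L,1}$, so $\zeta\perp\mathcal V_{L,1}$. This means that $\zeta_1=-\lambda k_1(\cdot,X_1)S\zeta$.

The variable $\langle\xi,E_L^tu^*\rangle=\lambda Y^{\mathsf T}S\zeta$ is a centered Gaussian. Since $\operatorname{Cov}(Y)\ge k_1(X_1,X_1)$, its variance is at least
$$\lambda^2(S\zeta)^{\mathsf T}k_1(X_1,X_1)S\zeta=\|\zeta_1\|_{\mathcal H}^2\ge c\langle\xi,\zeta\rangle^2.$$
The last step uses (1) and (4). Finally $u^{(t)}-u^*=-E_L^tu^*$, so (4) gives
$$\mathbb E\|u^{(t)}-u^*\|_2\ge c\sqrt n\;\mathbb E|\langle\xi,E_L^tu^*\rangle|\ge c\sqrt n\,\langle\xi,E_L\xi\rangle^t.$$

**Part (b).** If $m_0^{2s}\le c_0\lambda n$, apply Proposition 3.3 with $\mathcal W=\mathcal V_0$, and then Lemma 3.1. Otherwise only the case $\Gamma=0$ needs proof. It follows from Remark 3.4, (10) and Lemma 3.1. ∎

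## Appendix B. Proof of Theorem 3.6

Let $M$ be the integer part of the minimum in the theorem. We may assume that $M$ exceeds a large constant, since otherwise a small $c$ forces $\deg q=0$. Put $n_1=\lfloor n/(2Dm+2M)\rfloor$ and $h=2n_1/n$. Since $s\ge1$ and $\lambda\le n^{1/3}$, the integer $n_1$ is large, $h\asymp1/(m+M)$, and
$$\frac{h^{-s}}{\sqrt{\lambda n}}+\frac1{hn}+\sqrt{\frac\lambda n}\le\frac CM.\tag{11}$$

**The design.** At least $Dm+M$ of the intervals $(rh,(r+1)h]$ fit in $(0,1]$. Choose $M$ of them that contain no inducing point of any dimension. Call their left endpoints $a_i$, for $i\in\mathbb Z/M\mathbb Z$.

For $1\le j\le2n_1$, row $(i,j)$ has first coordinate $a_i+j/n$. All its other coordinates equal $a_{i'}+j/n$, where $i'=i$ for even $j$ and $i'=i+1$ for odd $j$. The remaining rows are diagonal. This is an LHD.

**A bump orthogonal to the coarse space.** The Fourier transform of $k_d$ is proportional to $(\omega_d^2+\omega^2)^{-s}$. On each chosen interval, every coarse component agrees with a member of
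$$\mathcal E=\operatorname{span}\{x^re^{\pm\omega_dx}:0\le r<s,\ d\le D\}.$$
This space is translation invariant and has dimension at most $2sD$.

Let $r_0=4sD+1$. Some nonzero combination $\varphi$ of the bumps $\beta(r_0x/h-r)$, $0\le r<r_0$, satisfies
$$\sum_{j\text{ even}}\varphi(j/n)y(j/n)=\sum_{j\text{ odd}}\varphi(j/n)y(j/n)=0\qquad(y\in\mathcal E).\tag{12}$$
Scale it so that $\lambda(M/2)\sum_j\varphi(j/n)^2=1$. Each bump equals one at $\asymp n_1$ grid points, so the coefficients are $O((\lambda Mn_1)^{-1/2})$.

Consider any function $F=\sum_i\alpha_i\varphi(\cdot-a_i)$ with $|\alpha_i|\le1$. It satisfies $\|F\|_{H^r}\le Ch^{-r}/\sqrt{\lambda n}$ for integers $0\le r\le2s$. For $w\in\mathcal V_{1,d}$, comparison with a step function gives
$$\|w\|_{L^2(0,1)}\le n^{-1/2}\|w\|_2+n^{-1}\|w'\|_{L^2}\le C\|w\|/\sqrt{\lambda n}.$$
The product $\langle F,w\rangle_{\mathcal H_d}$ is a constant times $\int w\,(\omega_d^2-\partial^2)^sF$. Hence, by (11),
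$$|\langle F,w\rangle_{\mathcal H_d}|\le C\frac{h^{-2s}}{\lambda n}\|w\|\le\frac C{M^2}\|w\|.\tag{13}$$
Pairing consecutive terms of an alternating sum gives
$$\lambda\Big|\sum_{j=1}^n(-1)^j(Fw)(j/n)\Big|\le\lambda\int_0^1|(Fw)'|\le C\Big(\sqrt{\frac\lambda n}+\frac1{hn}\Big)\|w\|\le\frac CM\|w\|.\tag{14}$$

**Approximate singular vectors.** Let $\vartheta=\pi k/M$ for an integer $0<k<M/2$, so that $\sin\vartheta\ge2/M$. Let $\psi_1\in\mathcal V_{1,1}$ and $\psi_2\in\mathcal V_{1,2}$ be the interpolants of the functions $F$ with coefficients $\cos((2i+1)\vartheta)$ and $\cos(2i\vartheta)$, respectively. Our scaling gives $\|\psi_2\|^2\ge\lambda\|S\psi_2\|_2^2=1$.

Both functions vanish at the inducing points, so they are $\mathcal H$-orthogonal to $\mathcal V_0$. Applying (12) for each $i$ and each parity shows that the data terms vanish as well. Thus $P_0\psi_1=P_0\psi_2=0$.

Define
$$\zeta=\frac{\psi_2-\cos\vartheta\,\psi_1}{\sin\vartheta},\qquad\zeta'=\frac{\cos\vartheta\,\psi_2-\psi_1}{\sin\vartheta}.$$
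Then $\zeta=\sin\vartheta\,\psi_2+\cos\vartheta\,\zeta'$. On row $(i,j)$,
$$S\zeta=(-1)^j\sin((2i+1)\vartheta)\,\varphi(j/n),\qquad S\zeta'=(-1)^j\sin(2i'\vartheta)\,\varphi(j/n).$$
The first vector has the alternating form in (14) when the rows are sorted by coordinate $1$. The second has that form when they are sorted by any other coordinate. So (13) and (14) give
$$\|P_{1,1}\zeta\|\le C/M,\qquad\|P_{1,d}\,\zeta'\|\le C/M\quad(d\ge2),\qquad P_0\zeta'=0.\tag{15}$$

Let $Z$ list the $D+1$ corrections made during one KMG step:
$$Zx=\bigl(P_{1,1}x,\ P_{1,2}(I-P_{1,1})x,\ \dots,\ P_0G_1x\bigr).$$
Pythagoras' theorem gives $Z^*Z=I-E_1$. Put $\Psi=(0,\psi_2,0,\dots,0)$. By (15),
$$Z\zeta=\sin\vartheta\,\Psi+O(1/M),\qquad Z^*\Psi=(I-P_{1,1})\psi_2=\sin\vartheta\,\zeta+O(1/M).$$
Since $\|\Psi\|\ge1$, the self-adjoint operator $\begin{pmatrix}0&Z^*\\Z&0\end{pmatrix}$ has an eigenvalue within $C/M$ of $\sin\vartheta$. When $\sin\vartheta>C/M$, this eigenvalue is a singular value of $Z$. Varying $k$, we find that every point of $[0,1]$ is within $C'/M$ of a singular value.

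**Polynomials.** Let $q(0)=1$ and $\deg q\le t$, with $t\ge1$. Put $\Phi(x)=(1-x^2)^tq(x^2)$ and $\Lambda=\max_{[-1,1]}|\Phi|\ge1$.

On $[0,1/2]$ we have $|q|\le2^t\Lambda$. The Chebyshev growth bound then gives $|q|\le12^t\Lambda$ on $[0,1]$. So a maximizer $x_*\ge0$ of $|\Phi|$ satisfies $1-x_*^2\ge1/12$.

Bernstein's inequality gives $|\Phi'(x)|\le4t\Lambda/\sqrt{1-x^2}$, which is at most $20t\Lambda$ within $C'/M$ of $x_*$. If $t\le M/(40C')$, some singular value $\tau$ therefore has $|q(\tau^2)|\ge|\Phi(\tau)|\ge1/2$.

Take $t=\lfloor M/(40C')\rfloor$. We have shown that $\inf_q\max_iq(\mu_i)^2\ge1/4$, where the $\mu_i$ are the eigenvalues of $I-E_1$. The function $\sum_i\pi_iq(\mu_i)^2$ is convex in $q$ and linear in the probability vector $\pi$. By the minimax theorem, one $\pi$ makes it at least $1/4$ for all admissible $q$. Let $\epsilon$ have coordinates $\sqrt{\pi_i}$ in an orthonormal eigenbasis. ∎

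## Appendix C. Convergence Rate of the Cycles

### C.1 Approximation and Smoothing Properties

*Proof of Lemma 4.2.* Let $y$ be component $d$ of $v-I_\ell v$. It vanishes on $U_{\ell,d}$. Put $r=\lceil s\rceil$ and $h=C_*/m_\ell$. If $4rh>1$, then $m_\ell\le C$ and (1) suffices.

Otherwise split $[0,1]$ into equal intervals $J$ of length between $4rh$ and $8rh$. Each of the $2r$ equal closed pieces of $J$ contains a zero of $y$. Taking alternate pieces gives $r$ zeros separated by at least $|J|/(2r)$.

Lagrange interpolation at these zeros bounds the polynomial $q$ of Lemma A.1 by $C\sup_J|y-q|$ on $J$. Hence $\sup_J|y|^2\le Ch^{2s-1}|y|_{H^s(J)}^2$. Each $J$ contains at most $Cnh$ data values, and summing over $J$ proves the lemma. ∎

*Proof of Lemma 4.3.* The squared norms of the $D$ corrections sum to $\Delta$. So any two iterates within the sweep are at most $\sqrt{D\Delta}$ apart.

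Let $y^{(d)}$ be the iterate just after component $d$ is updated. Then $y^{(d)}\perp w_d$, and component $d$ of $y-y^{(d)}$ vanishes. Thus
$$|\langle y,w_d\rangle|=\lambda\,\bigl|\bigl(S(y-y^{(d)})\bigr)^{\mathsf T}w_d(X_d)\bigr|\le\sqrt{\lambda D\Delta}\,\|w_d\|_2.$$
Sum over $d$ and apply Cauchy–Schwarz. ∎

In the notation of Lemma 4.3, it follows that
$$\langle x,w\rangle^2\le C\bigl(\|w\|^2+\lambda\|w\|_2^2\bigr)\Delta\qquad(w\in\mathcal V_\ell).\tag{16}$$
Taking $w=x$ and using (1), we see that a sweep multiplies squared norms on $\mathcal V_\ell$ by at most $\mu=e^{-c/(\lambda n)}$.

### C.2 Proof of Theorem 4.4

Let $\rho_\ell$ be the norm of $E_\ell$ on $\mathcal V_\ell$, so that $\rho_0=0$. Let $J$ be the least $\ell<L$ with $K_\ell\le1$, or $J=L$ if there is none. Put $N_{L+1}=0$. The geometric growth of $m_\ell$ gives
$$\sum_{\ell<J}K_\ell^{-1}\le C,\qquad\sum_{J\le\ell<L}K_\ell\le C.\tag{17}$$

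**Step 1: the levels above $J$.** We claim that
$$1-\rho_L\ge c\bigl(1-\rho_J^{\Gamma_J}\mu^{N_{J+1}}\bigr).\tag{18}$$
Let $\ell>J$, and let $x\in\mathcal V_\ell$ be a unit vector. Put
$$y=R_\ell x,\quad\Delta=1-\|y\|^2,\quad y_c=P_{\ell-1}y,\quad e=y-y_c,\quad w=e-I_{\ell-1}e.$$
Then $\|e\|^2=\langle y,w\rangle-\langle y_c,w\rangle$ and $\langle y_c,w\rangle_{\mathcal H}=0$. Apply Lemma 4.3 to the last sweep, and then Lemma 4.2, to get
$$\|e\|^2\le C\bigl(\sqrt\Delta+\|y_c\|\bigr)\sqrt\lambda\|w\|_2\le C\bigl(\sqrt\Delta+\|y_c\|\bigr)\sqrt{K_{\ell-1}}\,\|e\|.$$
Since $\Delta+\|y_c\|^2+\|e\|^2=1$, this gives $\Delta+\|y_c\|^2\ge\pi_\ell:=(1+CK_{\ell-1})^{-1}$.

Put $r=\rho_{\ell-1}^{\gamma_\ell}$. Using $\Delta\ge1-\mu^{\nu_\ell}$, we obtain
$$1-\langle x,E_\ell x\rangle\ge\Delta+(1-r)\|y_c\|^2\ge r\Delta+(1-r)\pi_\ell\ge\pi_\ell(1-r\mu^{\nu_\ell}).$$
That is, $1-\rho_\ell\ge\pi_\ell\Phi_\ell(1-\rho_{\ell-1})$, where $\Phi_\ell(a)=1-(1-a)^{\gamma_\ell}\mu^{\nu_\ell}$.

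The function $\Phi_\ell$ is nonnegative, increasing and concave on $[0,1]$. So $\Phi_\ell(\pi a)\ge\pi\Phi_\ell(a)$ for $0\le\pi\le1$, and the factors $\pi_\ell$ can be pulled out when we iterate. Their product is at least $c$ by (17). This proves (18).

If $J=0$ or $N_{J+1}\ge Q/2$, the theorem follows from (18). From now on assume that neither holds.

**Step 2: a recursion.** For self-adjoint $F$ with $0\le F\le I$, let $b_F(v)\in[0,\infty]$ be the least constant such that
$$\langle x,v\rangle^2\le b_F(v)\,\langle x,(I-F)x\rangle\qquad\text{for all }x.$$
In an orthonormal eigenbasis with eigenvalues $f_i$, we have $b_F(v)=\sum_iv_i^2/(1-f_i)$, where $0/0=0$. The scalar inequality $(1-f^\gamma)^{-1}\le1+(\gamma(1-f))^{-1}$ gives
$$b_{F^\gamma}(v)\le\|v\|^2+b_F(v)/\gamma.\tag{19}$$
Since $R_\ell^*R_\ell=(G_\ell^*G_\ell)^{\nu_\ell}$, inequalities (16) and (19) imply
$$b_{R_\ell^*R_\ell}(w)\le C\bigl(\|w\|^2+\lambda\|w\|_2^2/\nu_\ell\bigr)\qquad(w\in\mathcal V_\ell).$$

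For any $x$, put $y=R_\ell x$ and $\Delta=\|x\|^2-\|y\|^2$. The operator $R_\ell$ equals $F$ or $G_\ell F$, where $F$ is a power of $G_\ell^*G_\ell$. As $(I-F)^2\le I-F^2$, Lemma 4.3 gives $\|x-y\|^2\le(D+1)\Delta$.

Now let $v\in\mathcal V_\ell$ and $z\in\mathcal V_{\ell-1}$. We have the identities
$$\langle x,v\rangle=\langle x,v-z\rangle+\langle x-y,z\rangle+\langle y,z\rangle,$$
$$\langle x,(I-E_\ell)x\rangle=\Delta+\langle y,(I-E_{\ell-1}^{\gamma_\ell})y\rangle.$$
The preceding bounds control the first two terms of $\langle x,v\rangle$ by multiples of $\sqrt\Delta$, and (19) controls the third. Cauchy–Schwarz gives
$$b_{E_\ell}(v)\le\frac{b_{E_{\ell-1}}(z)}{\gamma_\ell}+C\Big(\|v\|^2+\|z\|^2+\frac{\lambda\|v-z\|_2^2}{\nu_\ell}\Big).\tag{20}$$

**Step 3: sharing the error.** For $0\le\ell\le J$ put
$$\theta_\ell=\Big(1-\frac{4(N_{\ell+1}-N_{J+1})}Q\Big)_+,$$
and let $p_\ell=\theta_\ell-\theta_{\ell-1}$ for $1\le\ell\le J$. Then $\theta_J=1$, $\sum_\ell p_\ell\le1$ and $0\le p_\ell\le4\nu_\ell\Gamma_\ell/Q$.

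If $\theta_{\ell-1}>0$, then $N_\ell<3Q/4$, and (3) gives $\Gamma_\ell m_{\ell-1}^{2s}\ge Q/4$. Therefore
$$\sum_{\ell=1}^J\frac{p_\ell^2}{\nu_\ell\Gamma_\ell}\le\frac4Q,\qquad\frac{\theta_{\ell-1}^2K_{\ell-1}}{\Gamma_\ell}\le\frac{4\lambda n}Q\quad(1\le\ell\le J).\tag{21}$$

Let $v\in\mathcal V_J$ be a unit vector, and put $z_\ell=\theta_\ell I_\ell v$. Apply (20) to $z_\ell$ and $z_{\ell-1}$, divide by $\Gamma_\ell$, and sum over $\ell$. Since $b_{E_0}(z_0)=\|z_0\|^2$ and $\Gamma_{\ell-1}=\gamma_\ell\Gamma_\ell\ge\Gamma_\ell$,
$$\frac{b_{E_J}(v)}{\Gamma_J}\le\frac C{\Gamma_J}+C\sum_{\ell=1}^J\frac1{\Gamma_\ell}\Big(\|z_{\ell-1}\|^2+\frac{\lambda\|z_\ell-z_{\ell-1}\|_2^2}{\nu_\ell}\Big).\tag{22}$$

For $0\le j<J$, put
$$a_j=\|I_{j+1}v-I_jv\|_{\mathcal H},\qquad\tilde a_j=\sum_{i=j}^{J-1}2^{-s(i-j)}a_i.$$
Orthogonality gives $\sum_ja_j^2\le1$, so $\sum_j\tilde a_j^2\le C$ by Young's inequality.

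Lemma 4.2 gives $\lambda\|I_{j+1}v-I_jv\|_2^2\le CK_ja_j^2$. Telescoping then gives $\lambda\|v-I_jv\|_2^2\le CK_j\tilde a_j^2$, and hence $\|I_jv\|^2\le C(1+K_j\tilde a_j^2)$.

Also $z_\ell-z_{\ell-1}=p_\ell I_\ell v+\theta_{\ell-1}(I_\ell v-I_{\ell-1}v)$, and $\|I_\ell v\|_2^2\le Cn$ by (1). The sum in (22) is therefore at most
$$C\lambda n\sum_{\ell=1}^J\frac{p_\ell^2}{\nu_\ell\Gamma_\ell}+C\sum_{\ell=1}^J\frac{\theta_{\ell-1}^2K_{\ell-1}}{\Gamma_\ell}\bigl(K_{\ell-1}^{-1}+\tilde a_{\ell-1}^2\bigr)\le\frac{C\lambda n}Q,$$
by (17) and (21).

The maximum of $b_{E_J}(v)$ over unit vectors in $\mathcal V_J$ is $(1-\rho_J)^{-1}$. We conclude that $\Gamma_J(1-\rho_J)\ge c\min\{1,Q/(\lambda n)\}$. Since $\rho_J^{\Gamma_J}\le e^{-\Gamma_J(1-\rho_J)}$, the theorem follows from (18). ∎

### C.3 Proof of Corollary 5.1

**Two levels.** Here $Q=1+m^{2s}$. Theorem 4.4 bounds $\|(I-P_0)G_1\|^2=\|E_1\|$, and Theorem 3.2(b) gives the matching lower bound.

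Theorem 4.4 also bounds the condition number of $I-E_1$ by $C(1+n/m^{2s})$. The standard CG estimate gives the upper bound in the second row, and Theorem 3.6 gives the lower bound.

**Symmetric cycles.** Apply Corollary 4.5 with the following values.

- For the V-cycle, $Q=\min_\ell(L-\ell+1+m_{\ell-1}^{2s})\asymp\log n$.
- For the variable V-cycle, $Q\asymp\min_\ell(n/m_\ell+m_\ell^{2s})\asymp n^{2s/(2s+1)}$.
- For the W-cycle, $Q\asymp\min_\ell n\,m_\ell^{2s-1}\asymp n$.

**The F-cycle.** Level $\ell$ is entered $L-\ell+1$ times. One cycle therefore has $O(L^2)$ projections, of which $L+1$ are exact coarse solves. Theorem 3.2(b) gives $T(F_L)\ge cn/L^2$.

For the upper bound, let $\|x\|=1$ and $\Delta=1-\|F_Lx\|^2$. Every intermediate iterate is within $CL\sqrt\Delta$ of $x$. Put $j=\lceil L/2\rceil$ and $z=I_jx$. Lemma 4.2 gives
$$\|z\|^2+\lambda\|x-z\|_2^2\le C(1+K_j),\qquad K_j\le Cn^{1-s}.$$
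At least $cL^2$ sweeps take place on levels $j$ and above. One of them, with output $y$, lowers the squared norm by at most $C\Delta/L^2$.

Apply (16) to the first sweep of the cycle and Lemma 4.3 to the chosen sweep. This gives
$$1=\langle x,x-z\rangle+\langle x-y,z\rangle+\langle y,z\rangle\le C\sqrt\Delta\Big(L\sqrt{1+K_j}+\frac{\sqrt n}L\Big)\le\frac{C\sqrt{n\Delta}}L.$$
Thus $\Delta\ge cL^2/n$, and $T(F_L)\le Cn/L^2$. ∎
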